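\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{noitemsep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}
\title{Tight Bounds for Fooling Sets of Spanning Tree Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Fooling sets give lower bounds on the sizes of extended formulations.  Khoshkhah and Theis proved that, for the Spanning Tree polytope of the complete graph on~$n$ nodes, they have size $O(n^2)$.

  We find the maximum size asymptotically: it is $\frac32n^2+O(n\log^6 n)$.  We also find its order of magnitude at every edge density.  Over graphs with $n$ nodes and $m\ge 2n$ edges, the maximum is $\Theta(m\,\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function.  For sparse graphs this replaces the quadratic bound by an almost linear one, and shows that a linear one is false.
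  \par\medskip
  \textbf{Keywords:} Spanning Tree Polytope, Fooling Sets, Extended Formulations, Inverse Ackermann Function.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=([n],E)$ be a connected simple graph with~$m$ edges.  Its Spanning Tree polytope is the convex hull of the characteristic vectors of its spanning trees.  Writing $E(S)$ for the set of edges with both ends in~$S$, Edmonds' description~\cite{Edmonds} reads
\begin{align*}
  \sum_{e\in E} x_e    &=   n-1,\\
  \sum_{e\in E(S)} x_e &\le \abs{S}-1 &&\forall S\subsetneq [n],\ \abs{S}>1 &&\text{(subtour inequalities),}\\
  x_e                  &\ge 0         &&\forall e\in E &&\text{(nonnegativity inequalities).}
\end{align*}
A \textit{fooling set of~$G$} of size~$r$ consists of pairs $(s_1,T_1),\dots,(s_r,T_r)$, each made of one of these inequalities and a spanning tree, such that $s_i$ is not tight at~$T_i$, and, whenever $i\ne j$, $s_i$ is tight at~$T_j$ or $s_j$ is tight at~$T_i$.  Its size is a lower bound on the number of inequalities in any extended formulation; see~\cite{FKPT}.  A fooling set remains one when edges are added to~$G$.  We denote by $F(n,m)$ the largest size of a fooling set of a graph with $n$ nodes and~$m$ edges.

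For the complete graph~$K_n$, the formulations of Wong and Martin~\cite{Wong,Martin} have size $O(n^3)$.  Pelleriti and Pokutta~\cite{PP} recently proved that $\Omega(n^3/\log^7n)$ inequalities are necessary.  They also showed that the $O(n^2\log n)$ bound of~\cite{KTcover} on the rectangle covering number is tight, even for fractional coverings.

Fooling sets are smaller than these quantities.  The best upper bound we know of is the theorem of Khoshkhah and Theis~\cite{KT} that fooling sets of~$K_n$ have size $O(n^2)$.  Their proof gives $2n(n-1)+1$ for the subtour inequalities, hence about $\frac52n^2$ in all, whereas the standard lower bound, the dimension, is about $\frac12n^2$.  The same upper bound holds for every graph on~$n$ nodes, but for a sparse graph it is no better than the general bound, quadratic in the dimension, from~\cite{FKPT}.  Better bounds follow in classes with small extended formulations, e.g., $O(n^{3/2})$ in proper minor-closed classes~\cite{AFHJW}.

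We close both gaps.  The first theorem gives the leading constant as soon as the average degree grows faster than $\log^6 n$.

\begin{theorem}\label{thm:dense}
  For $n-1\le m\le\binom n2$,
  \[
    3m-O(n)\;\le\; F(n,m)\;\le\; 3m+O(n\log^6 n).
  \]
  In particular, the largest fooling set of~$K_n$ has size $\frac32n^2+O(n\log^6n)$.  If only subtour inequalities are allowed, the displayed bounds hold with $2m$ in place of~$3m$.
\end{theorem}

The second theorem gives the order of magnitude down to constant average degree.  As in~\cite{TarjanBook}, let $A(1,j)=2^j$ for $j\ge1$, let $A(i,1)=A(i-1,2)$ and $A(i,j)=A(i-1,A(i,j-1))$ for $i,j\ge2$, and put
\[
  \alpha(m,n):=\min\bigl\{i\ge1 \bigm| A(i,\lfloor m/n\rfloor)>\log n\bigr\}.
\]
Logarithms are binary unless a base is shown.

\begin{theorem}\label{thm:sparse}
  For $2n\le m\le\binom n2$, we have $F(n,m)=\Theta\bigl(m\,\alpha(m,n)\bigr)$.
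\end{theorem}

Thus fooling sets have size $O(m)$ whenever $m\ge n\log^*n$, while on sparse graphs they can exceed the dimension by an unbounded factor.

From~\cite{KT} we take the two ideas recorded in Lemma~\ref{lem:basic} below: counting the inequalities that are tight at one tree, and the uniqueness of witnesses.  The upper bound in Theorem~\ref{thm:sparse} also uses a theorem of Tarjan~\cite{Tarjan79} on products along paths in trees.  The double recursion in the matching construction is modeled on the lower bounds for path compression and Davenport--Schinzel sequences~\cite{Tarjan75,HS}.

\section{Proof of Theorem~\ref{thm:dense}}
We identify a subtour inequality with its set~$S$.  It is tight at~$T$ exactly when $S$ induces a subtree of~$T$; following~\cite{KT}, we then say that \textit{$S$ is connected in~$T$}.  A \textit{subtour fooling set} is one that uses only subtour inequalities.  No inequality occurs twice in a fooling set, so deleting at most~$m$ pairs turns any fooling set into a subtour fooling set.

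\begin{lemma}[cf.\ \cite{KT,KTcover}]\label{lem:basic}
  Let $(S_i,T_i)$, $i\in[r]$, be a subtour fooling set with $r\ge1$.
  \begin{enumerate}[label=(\alph*)]
  \item\label{basic:half} For some~$k$, at least $(r-1)/2$ of the sets~$S_i$ are connected in~$T_k$.
  \item\label{basic:unique} For any nodes $a,b$ and any $X\subseteq[n]$, there is at most one~$i$ such that $a,b\in S_i\subseteq X$ and the path in~$T_i$ from $a$ to~$b$ leaves~$X$.  In particular, $r\le n^3$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  There are at least $\binom r2$ pairs $(i,k)$ with $S_i$ connected in~$T_k$, which gives~\ref{basic:half}.  If $i\ne j$ both had the property in~\ref{basic:unique}, then $S_i$ would be disconnected in~$T_j$ and $S_j$ in~$T_i$.  Finally, every~$i$ has this property for some $a,b$ and some~$X$ of size $n-1$.
\end{proof}

\subsection{The upper bound}
We will charge the pairs of a subtour fooling set to the $2m$ oriented edges of~$G$, and show that few pairs share their oriented edge with another one.

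\begin{definition}[Exit, twin family]\label{def:twins}
  Let $c\in S$.  An \textit{exit of $(S,T)$ towards~$c$} is a pair $(u,v)$ such that $u\in S$, $v\notin S$, and $v$ is the second node of the path in~$T$ from $u$ to~$c$.

  A \textit{twin family} on a node set~$N$, with roots $c,c'\in[n]$, is a subtour fooling set of size $2\abs D$, written $(S_i,T_i),(S'_i,T'_i)$ for $i\in D$, together with nodes $u_i,v_i\in N$, such that for all $i\in D$:
  \begin{enumerate}[label=(\alph*)]
  \item $c\in S_i$, and $(u_i,v_i)$ is an exit of $(S_i,T_i)$ towards~$c$;
  \item $c'\in S'_i$, and $(u_i,v_i)$ is an exit of $(S'_i,T'_i)$ towards~$c'$;
  \item $S'_i$ is connected in~$T_i$.
  \end{enumerate}
\end{definition}

If $S$ is disconnected in~$T$, an exit towards any $c\in S$ exists: walk to~$c$ from another component of the forest induced by~$S$, and take the first edge that leaves~$S$.

\begin{lemma}[Main Lemma]\label{lem:main}
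  Every twin family on~$N$ has $\abs D=O(\abs N\log^2 n)$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dense} from Lemma~\ref{lem:main}]
  Let $(S_i,T_i)$, $i\in[r]$, be a subtour fooling set of~$G$.  It suffices to show $r\le 2m+O(n\log^6n)$.

  A \textit{region} is a pair $(X,c)$ with $c\in X\subseteq[n]$.  It \textit{holds}~$S$ if $c\in S\subseteq X$.  The centroid decomposition of a spanning tree~$T$ yields regions as follows.  Start with $X=[n]$.  Choose $c\in X$ so that each component of $T[X]-c$ has at most $\abs X/2$ nodes, record $(X,c)$, and recurse on the components.  Each node lies in at most $1+\log n$ of the recorded sets.  Every~$S$ connected in~$T$ is held by a recorded region, because as long as $S$ avoids~$c$ it lies in one component.

  Choose $k$ by Lemma~\ref{lem:basic}\ref{basic:half}, and record the regions of~$T_k$ and one region holding~$S_k$.  These hold at least half of the sets~$S_i$.  Repeat with the remaining pairs.  As $r\le n^3$, this stops after $O(\log n)$ rounds.  We get a family of regions in which each node lies in at most $\Delta=O(\log^2n)$ regions, and in which each~$S_i$ is held by some region $(X_i,c_i)$.

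  For each~$i$ fix an exit $(u_i,v_i)$ of $(S_i,T_i)$ towards~$c_i$, and discard~$i$ if $v_i\notin X_i$.  By Lemma~\ref{lem:basic}\ref{basic:unique}, a discarded index is determined by its region and by $u_i\in X_i$.  So at most $n\Delta$ indices are discarded.

  Sort the other indices into at most~$2m$ classes according to their exits, and split each class into couples, leaving at most one index over.  Order each couple $(i,j)$ so that $S_j$ is connected in~$T_i$.  The couples whose first region is $(X,c)$ and whose second region is $(X',c')$ form a twin family on $X\cap X'$ with roots $c,c'$.  The sum of $\abs{X\cap X'}$ over all ordered pairs of regions is at most $n\Delta^2$.  Hence
  \[
    r\le 2m+n\Delta+O(n\Delta^2\log^2n)=2m+O(n\log^6n).\qedhere
  \]
\end{proof}

\subsubsection*{We now turn to the Main Lemma.}
Fix a twin family on~$N$ with $D\neq\emptyset$.  Let $\nu:=\abs N\ge2$ and $e_i:=\{u_i,v_i\}$.  Let $U_i\ni u_i$ and $V_i\ni v_i$ be the node sets of the two components of $T_i-e_i$.  The set $S'_i$ is connected in~$T_i$, contains~$u_i$ and avoids~$v_i$.  So
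\begin{equation}\label{eq:sides}
  c\in V_i\qquad\text{and}\qquad c'\in S'_i\subseteq U_i.
\end{equation}
The plan is to find a cut $(U_j,V_j)$ that is crossed by few of the edges~$e_i$ and has at most nine tenths of them on either side.

\begin{lemma}\label{lem:few}
  Let $X\subseteq[n]$ and $w\in[n]$.
  \begin{enumerate}[label=(\alph*)]
  \item\label{few:X} The indices~$i$ with $S_i\subseteq X$ and $v_i\notin X$ have distinct nodes~$u_i$.  So do the indices with $S'_i\subseteq X$ and $v_i\notin X$.
  \item\label{few:w} The indices~$i$ with $w\in S_i\cap U_i$ have distinct nodes~$v_i$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Use Lemma~\ref{lem:basic}\ref{basic:unique}.  For~\ref{few:X}, take the set~$X$ and the nodes $u_i,c$, or $u_i,c'$, respectively.  For~\ref{few:w}, take the set $[n]\setminus\{v_i\}$ and the nodes $w,c$; the path in~$T_i$ from $w\in U_i$ to $c\in V_i$ passes through~$v_i$.
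\end{proof}

\begin{lemma}\label{lem:both}
  For every spanning tree~$T$, at most $3\nu\log\nu$ indices~$i$ have both $S_i$ and~$S'_i$ connected in~$T$.
\end{lemma}
\begin{proof}
  We use induction on~$\nu$.  Choose a node~$w$ such that every component~$X$ of $T-w$ has $\nu_X:=\abs{X\cap N}\le\nu/2$.  Consider the indices with both sets connected in~$T$.

  At most~$\nu$ of them have $w\in S_i\cap S'_i$, by~\eqref{eq:sides} and Lemma~\ref{lem:few}\ref{few:w}.  For every other one, $S_i$ or~$S'_i$ lies in a component~$X$ of $T-w$, namely the one containing~$u_i$.  By Lemma~\ref{lem:few}\ref{few:X}, summed over all components, at most $2\nu$ of these have $v_i\notin X$.  The rest fall into twin families on the sets $X\cap N$ with $\nu_X\ge2$.  So the total is at most $3\nu+\sum_X3\nu_X\log(\nu/2)\le3\nu\log\nu$.
\end{proof}

Call an ordered pair $(i,j)$ of distinct indices \textit{exceptional} if at least one of the following holds:
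\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item\label{E1} $S_i$ and $S'_i$ are both connected in~$T_j$, or both connected in~$T'_j$;
\item\label{E2} $u_j$ or $v_j$ belongs to $S_i\cap U_i$;
\item\label{E3} $S_i\subseteq V_j$ and $v_i\notin V_j$, or $S'_i\subseteq U_j$ and $v_i\notin U_j$.
\end{enumerate}
By Lemmas \ref{lem:few} and~\ref{lem:both}, for fixed~$j$ the number of such~$i$ is at most
\begin{equation}\label{eq:h}
  6\nu\log\nu+2\nu+2\nu\;\le\;10\nu\log\nu=:h.
\end{equation}
Call $\{i,j\}$ \textit{good} if neither $(i,j)$ nor $(j,i)$ is exceptional, and \textit{bad} otherwise.

\begin{lemma}\label{lem:good}
  The two indices of a good pair can be named $i,j$ so that $e_i\subseteq U_j$ and $e_j\subseteq V_i$.
\end{lemma}
\begin{proof}
  By the fooling property, we may assume that $S_i$ is connected in~$T_j$.  In each of the next three lines, the first statement holds because \ref{E1} fails for $(i,j)$ and $(j,i)$, and the second follows by the fooling property:
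  \begin{center}
    \begin{tabular}{ll}
      $S'_i$ is disconnected in $T_j$,  & so $S_j$ is connected in $T'_i$;\\
      $S'_j$ is disconnected in $T'_i$, & so $S'_i$ is connected in $T'_j$;\\
      $S_i$ is disconnected in $T'_j$,  & so $S'_j$ is connected in $T_i$.
    \end{tabular}
  \end{center}

  \textit{Case 1: $u_j\in S_i$.}  The set~$S_i$ is connected in~$T_j$ and contains $c\in V_j$, so it contains~$v_j$ too.  As \ref{E2} fails for $(i,j)$, we get $e_j\subseteq V_i$.  Now $S'_j$ is connected in~$T_i$ and contains both $u_j\in V_i$ and $c'\in U_i$.  Hence $e_i\subseteq S'_j\subseteq U_j$.

  \textit{Case 2: $u_j\notin S_i$.}  The set~$S_i$ is connected in $T_j-e_j$ and contains~$c$, so $S_i\subseteq V_j$.  As \ref{E3} fails for $(i,j)$, we get $e_i\subseteq V_j$.  In particular $u_i\notin S'_j$, by~\eqref{eq:sides}.  So $S'_j$ is connected in $T_i-e_i$ and contains~$c'$, whence $S'_j\subseteq U_i$.  As \ref{E3} fails for $(j,i)$, we get $e_j\subseteq U_i$.  This is the claim with the names exchanged.
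\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
  Let $d:=\abs D$.  The pairs $(u_i,v_i)$ are distinct, by Lemma~\ref{lem:few}\ref{few:w} with $w=u_i$, so $d\le n^2$.  It therefore suffices to prove, by induction on $d\ge1$, that
  \begin{equation}\label{eq:ind}
    d\le 41\,\nu\,(\log n)\,(1+\log_{10/9}d).
  \end{equation}
  This is clear for $d\le20$, so let $d>20$.

  Define a tournament on~$D$.  Orient each good pair as $i\to j$, with the names of Lemma~\ref{lem:good}, and orient the bad pairs arbitrarily.  By~\eqref{eq:h} there are at most $dh$ bad pairs, so at least $d/2$ indices lie in at most $4h$ bad pairs each.  In any tournament, at most $2t+1$ vertices have out-degree at most~$t$, as one sees by counting the arcs among them.  The same holds for in-degrees.  For $t=d/10$ we have $2(2t+1)<d/2$.  Hence some~$j$ lies in at most $4h$ bad pairs and has in-degree and out-degree both larger than $d/10$, and thus both smaller than $9d/10$.

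  Let $D_1$ and $D_2$ be the sets of in-neighbors and out-neighbors~$i$ of~$j$, respectively, for which $\{i,j\}$ is good.  They index twin families on the disjoint sets $N\cap U_j$ and $N\cap V_j$.  By induction,
  \[
    \abs{D_1}+\abs{D_2}\le41\,\nu\,(\log n)\log_{10/9}d.
  \]
  Since $d\le\abs{D_1}+\abs{D_2}+4h+1$ and $4h+1\le41\nu\log n$, we obtain~\eqref{eq:ind}.
\end{proof}

\subsection{The lower bound}
Write $[a,b]:=\{a,\dots,b\}$.  For $q\in[n-1]$, let $G_q$ consist of the path $1,2,\dots,n$ and all edges with an end in $[1,q+1]$.  A \textit{chord} is an edge $ab$ with $2\le a\le q$ and $a+2\le b\le n-1$.  To each chord we assign three pairs.
\begin{enumerate}[label=(\Roman*),leftmargin=3em,itemsep=.5ex]
\item The set $I_{ab}:=[a+1,b]$, with the tree $T^I_{ab}$ made of the path $1,\dots,b-1$, the edge $ab$, and the edges from~$1$ to all nodes $z>b$.
\item The set $J_{ab}:=[1,a]\cup[b+1,n]$, with the following tree $T^J_{ab}$.  Let $s:=\min(q+1,b)$.  Take the path $s,\dots,n$, join all nodes $z<a$ to $b+1$, and join all nodes $z\in[a,s-1]$ to~$b$.
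\item The inequality $x_{ab}\ge0$, with the Hamiltonian path
  \[
    T^+_{ab}:\qquad b+1,\dots,n,\;\;1,\dots,a,\;\;b,\;\;a+1,\dots,b-1.
  \]
\end{enumerate}
All these trees are spanning trees of~$G_q$.

\begin{lemma}\label{lem:three}
  These pairs, taken over all chords, form a fooling set.
\end{lemma}
\begin{proof}
  The node~$b$ has no neighbor in $I_{ab}$ in the tree $T^I_{ab}$, the node~$a$ has no neighbor in $J_{ab}$ in the tree $T^J_{ab}$, and $ab\in T^+_{ab}$.  So no inequality is tight at its own tree.

  Write $a'b'\prec ab$ if $b'<b$, or if $b'=b$ and $a'<a$.  We have four facts.
  \begin{enumerate}[label=(\arabic*)]
  \item If $a'b'\prec ab$, then $I_{a'b'}$ is connected in $T^I_{ab}$.  It is a subpath of $1,\dots,b-1$, or it consists of~$b$ and such a subpath containing~$a$.
  \item If $b'\ge b$, then $J_{a'b'}$ is connected in $T^I_{ab}$.  Every node but~$1$ has a smaller neighbor, so $[1,a']$ is connected, and the nodes above~$b'$ are adjacent to~$1$.
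  \item If $a'b'\prec ab$, then $J_{a'b'}$ is connected in $T^J_{ab}$.  As $a'<s$, it meets the path $s,\dots,n$ in a subpath.  If $b'<b$, this subpath contains $b$ and $b+1$.  If $b'=b$, it contains $b+1$, which is adjacent to all of $[1,a']$.
  \item If $b'>b$, then $I_{a'b'}$ is connected in $T^J_{ab}$.  It is a subpath of $s,\dots,n$, or it meets this path in $[s,b']$, which contains $b$ and $b+1$.
  \end{enumerate}
  Fact~(1) settles two pairs of type~(I), fact~(3) settles two pairs of type~(II), and facts (2) and~(4) settle one pair of each type.

  The inequality $x_{ab}\ge0$ is tight at every tree that avoids~$ab$.  Apart from $T^+_{ab}$, the only trees in our list that can contain~$ab$ are
  \[
    T^I_{ab},\qquad T^J_{a'b}\ (a'\le a),\qquad T^J_{a',b-1}\ (a'>a),\qquad T^+_{a-1,b}.
  \]
  Their inequalities are all tight at $T^+_{ab}$.  Indeed, $I_{ab}$ is a final segment of this path, the sets $J_{a'b}$ with $a'\le a$ and $J_{a',b-1}$ with $a'>a$ are initial segments, and the path does not use the edge $\{a-1,b\}$.
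\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dense}]
  We may assume $m\ge3n$.  Take the largest~$q$ for which $G_q$ has at most~$m$ edges.  Then $G_q$ has at least $m-n$ edges.  An edge of~$G_q$ that is not a chord joins consecutive nodes or contains one of $1$, $q+1$,~$n$.  So there are at least $m-5n$ chords.  Add edges until there are~$m$.  Lemma~\ref{lem:three} gives three pairs for each chord, two of them with subtour inequalities.
\end{proof}

For $K_n$, the fooling set just constructed has size exactly $3\binom{n-3}{2}$.

\section{Proof of Theorem~\ref{thm:sparse}}
In this section, trees and paths are regarded as edge sets, and $\mathbf 1[\cdot]$ is the indicator of a statement.

\subsection{The upper bound}
We use the following theorem of Tarjan~\cite{Tarjan79}; see also~\cite{AS}.  \textit{If the edges of an $n$-node tree carry elements of a commutative semigroup, then the products along any~$m$ given paths can be computed with $O((m+n)\,\alpha(m+n,n))$ semigroup operations.}  (To pass from the version with labels on nodes to this one, root the tree, put each label on the lower end of its edge, and split each path at its top node.)  In our range of~$m$, the bound is $O(m\,\alpha(m,n))$.

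By Lemma~\ref{lem:basic}\ref{basic:half}, the upper bound in Theorem~\ref{thm:sparse} reduces to the next lemma.

\begin{lemma}\label{lem:cone}
  Let $m\ge 2n$ and let $R$ be a spanning tree of~$G$.  A subtour fooling set of~$G$ whose sets are all connected in~$R$ has size $O(m\,\alpha(m,n))$.
\end{lemma}
\begin{proof}
  For $e\in E$, let $P(e)$ be the path in~$R$ between the ends of~$e$.  Apply Tarjan's theorem to these paths and the semigroup of edge sets under union, with each $f\in R$ carrying $\{f\}$.  The computation is an acyclic digraph with $O(m\,\alpha(m,n))$ arcs.  Its vertices are labeled by subsets of~$R$, each arc $Y\to Z$ has $Y\subseteq Z$, and for every $f\in P(e)$ there is a directed path from $\{f\}$ to~$P(e)$.

  Let $T$ be a spanning tree of~$G$.  Any~$k$ edges of~$T$ form a forest, so the union of their paths $P(e)$ has at least~$k$ edges.  By Hall's theorem there is a bijection $\pi\colon T\to R$ with $\pi(e)\in P(e)$ for all $e\in T$; this is the standard bijective basis exchange~\cite{Brualdi}.  Fix such a~$\pi$ and, for each $e\in T$, a directed path from $\{\pi(e)\}$ to $P(e)$.  Say that $T$ \textit{uses} the arcs of these paths.

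  Let $S$ be connected in~$R$.  Say that $S$ \textit{breaks} the arc $Y\to Z$ if $Y\subseteq E(S)$ and $Z\not\subseteq E(S)$.  We have $\abs{R\cap E(S)}=\abs S-1$, and $e\in E(S)$ if and only if $P(e)\subseteq E(S)$.  Therefore
  \[
    \abs S-1-\abs{T\cap E(S)}=\sum_{e\in T}\Bigl(\mathbf 1[\pi(e)\in E(S)]-\mathbf 1[P(e)\subseteq E(S)]\Bigr).
  \]
  The summand for~$e$ is~$1$ if $S$ breaks an arc on the directed path fixed for~$e$, and~$0$ otherwise.  So $S$ is disconnected in~$T$ exactly when $S$ breaks an arc used by~$T$.

  For each pair $(S_i,T_i)$ choose an arc broken by~$S_i$ and used by~$T_i$.  If $i\ne j$ had the same arc, $S_i$ would be disconnected in~$T_j$ and $S_j$ in~$T_i$.  So there are at most as many pairs as arcs.
\end{proof}

\subsection{The lower bound}
All trees in our fooling set will differ from one tree~$R$ by a single exchange.

\begin{definition}[Triple]
  A \textit{triple} in a tree~$R$ is $(P,e,Q)$, where $P\subseteq R$ is a path with at least two edges, $Q\subseteq R$ is a subtree, $e\in P\cap Q$, and $P\not\subseteq Q$.  It \textit{absorbs} a triple $(P',e',Q')$ if $e'\notin Q$ or $P'\subseteq Q$.  Two triples are \textit{compatible} if at least one absorbs the other.
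\end{definition}

\begin{lemma}\label{lem:triples}
  Suppose $R$ has $r$ pairwise compatible triples.  For each path~$P$ occurring in them, add to~$R$ the edge $\bar P$ joining the ends of~$P$.  The resulting simple graph has a fooling set of size~$r$.
\end{lemma}
\begin{proof}
  Assign to $(P,e,Q)$ the node set~$S$ of~$Q$ and the spanning tree $R-e+\bar P$.  The slack of~$S$ at the tree of $(P',e',Q')$ is $\mathbf 1[e'\in Q]-\mathbf 1[P'\subseteq Q]$.  As $e'\in P'$, this is zero exactly when the first triple absorbs the second.  No triple absorbs itself.
\end{proof}

In a rooted tree, the leaves are the nodes without children, and $e_x$ denotes the edge at the leaf~$x$.

\begin{definition}[System]
  A \textit{$(k,d)$-system} consists of a rooted tree with linearly ordered leaves; for each leaf, $d$ distinct paths with at least two edges that start there and run towards the root; and, for each of these paths~$P$, $k$ triples of the form $(P,e,Q)$.  We require:
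  \begin{enumerate}[label=(\roman*)]
  \item\label{sys:comp} the triples are pairwise compatible;
  \item\label{sys:order} if $(P,e,Q)$ is one of the triples and $x<y\le z$ are leaves such that $P$ starts at~$x$ and $z$ lies below~$e$, then $e_y\notin Q$.
  \end{enumerate}
\end{definition}

For $k,d\ge1$ define
\[
  L(0,d):=d+1,\qquad L(k,0):=4,\qquad L(k,d):=\ell\cdot L(k-1,\ell),\quad\text{where }\ell=L(k,d-1).
\]
All values are at least~$2$, so $L(k,d)\ge4\cdot2^d$ for $k\ge1$.

\begin{lemma}\label{lem:system}
  For all integers $k,d\ge0$, not both zero, there is a $(k,d)$-system with $L(k,d)$ leaves and at most $2L(k,d)$ nodes.
\end{lemma}
\begin{proof}
  For $k=0$, take a path of~$d$ edges descending from the root and attach $d+1$ leaves to its lower end.  From each leaf use the paths with $2,\dots,d+1$ edges.  For $d=0$, take a star with four leaves.  Neither system has triples.

  Let $k,d\ge1$, and use induction on $(k,d)$ in lexicographic order.  Take a $(k,d-1)$-system~$K$ with leaves $1<\dots<\ell$, and a $(k-1,\ell)$-system~$R$.  The paths of~$R$ at a leaf~$x$ are nested, say $P_{x,1}\subset\dots\subset P_{x,\ell}$.  Identify each leaf~$x$ of~$R$ with the root of its own copy~$K_x$ of~$K$.  Order the new leaves $(x,j)$ lexicographically.  Extend $P_{x,j}$ downwards to a path $P^+_{x,j}$ starting at $(x,j)$.  Together with the paths of the copies, this gives $d$ distinct paths at each leaf.  We take three types of triples.
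  \begin{enumerate}[label=(\arabic*)]
  \item All triples of the copies~$K_x$.
  \item For each leaf $(x,j)$, the triple $(P^+_{x,j},e_{(x,j)},C_{x,j})$, where $C_{x,j}\subseteq K_x$ is the union of the paths from~$x$ to the leaves $(x,j),\dots,(x,\ell)$.
  \item For each triple $(P,e,Q)$ of~$R$, the triple $(P^+,e,Q^+)$, where $Q^+$ is the union of~$Q$ and all $P^+_{y,i}$ with $P_{y,i}\subseteq Q$.
  \end{enumerate}
  These are triples, since $P^+_{x,j}\not\subseteq K_x$, and since $Q^+$ is a subtree with $Q^+\cap R=Q$.  Every path has exactly~$k$ of them.

  \textit{Condition~\ref{sys:comp}.}  Two triples of type~(3) are compatible, because absorption in~$R$ is preserved by the extension.  A triple of type (1) or~(2) has its subtree in one copy~$K_x$, so it absorbs every triple whose edge lies outside~$K_x$.  It remains to compare triples of types (1) and~(2) belonging to the same copy.  Two of type~(1) are compatible by induction.  Two of type~(2) are compatible because $e_{(x,i)}\notin C_{x,j}$ for $i<j$.  Finally, let $(P,e,Q)$ be of type~(1), with $P$ starting at $(x,i)$, and suppose that the type~(2) triple of $(x,j)$ does not absorb it.  Then $P\not\subseteq C_{x,j}$, so $i<j$.  Also $e\in C_{x,j}$, so some leaf $(x,j')$ with $j'\ge j$ lies below~$e$.  Condition~\ref{sys:order} for~$K$ gives $e_{(x,j)}\notin Q$.  Thus $(P,e,Q)$ absorbs the type~(2) triple.

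  \textit{Condition~\ref{sys:order}.}  For type~(1) it is inherited, as the leaves of~$K_x$ are consecutive.  For type~(2) it is vacuous.  Consider a triple $(P^+_{x,j},e,Q^+)$ of type~(3), and leaves $(x,j)<(y,i)\le(z,i')$ with $z$ below~$e$.  The edge $e_{(y,i)}$ lies in~$Q^+$ only if $P_{y,i}\subseteq Q$.  If $y=x$, this fails because $P_{x,i}\supset P_{x,j}$ and $P_{x,j}\not\subseteq Q$.  If $y>x$, it fails because $e_y\notin Q$, by condition~\ref{sys:order} for~$R$.

  \textit{Size.}  There are $\ell\cdot L(k-1,\ell)=L(k,d)$ leaves.  Let $\rho(k,d)$ be the number of non-leaves divided by the number of leaves.  Then $\rho(0,d)=1$, $\rho(k,0)=\frac14$, and
  \[
    \rho(k,d)=\rho(k,d-1)+\rho(k-1,\ell)/\ell.
  \]
  Here $\ell\ge2^{d+1}$, and $\rho(k-1,\ell)\le1$ by induction.  So $\rho(k,d)\le\frac14+\sum_{t\ge1}2^{-t-1}<1$.
\end{proof}

\begin{lemma}\label{lem:growth}
  For $k,d\ge1$ we have $2L(k,d)\le A(k+4,d)$.
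\end{lemma}
\begin{proof}
  We use the standard facts that $A$ is increasing in both arguments, that $A(i,j+1)\ge2A(i,j)$, and that $A(i+1,j)\ge A(i,j+1)$.  By the last one, it suffices to prove $2L(k,d)\le A(k+2,d+2)$.  This holds for $k=0$ since $A(2,d+2)\ge2^{d+2}$, and for $d=0$ since $A(2,2)=16$.  For $k,d\ge1$ and $\ell=L(k,d-1)\ge4$, induction gives
  \begin{align*}
    A(k+2,d+2)&=A\bigl(k+1,A(k+2,d+1)\bigr)\ge A(k+1,2\ell)\\
              &\ge2^{\ell-2}A(k+1,\ell+2)\ge\ell\cdot2L(k-1,\ell)=2L(k,d).\qedhere
  \end{align*}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}]
  Let $\alpha:=\alpha(m,n)$ and $d:=\lfloor m/n\rfloor\ge2$.  In any connected graph with $n$ nodes and $m$ edges, fix a spanning tree~$R$.  For each edge $e\notin R$, pair the inequality $x_e\ge0$ with a spanning tree of $R+e$ containing~$e$.  This is a fooling set of size $m-n+1\ge m/2$, which settles the case $\alpha<10$.

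  Let $\alpha\ge10$, and put $k:=\alpha-5\ge\alpha/2$ and $L:=L(k,d)$.  By Lemma~\ref{lem:growth} and the definition of~$\alpha$,
  \[
    2L\le A(\alpha-1,d)\le\log n\le n.
  \]
  Take $s:=\lfloor n/(2L)\rfloor$ disjoint copies of the system of Lemma~\ref{lem:system}; then $n/4\le sL\le n/2$.  Extend their union to a tree on~$n$ nodes.  Triples from different copies absorb each other.  So Lemma~\ref{lem:triples} gives a graph with $n-1+dsL\le dn\le m$ edges and a fooling set of size
  \[
    k\,d\,sL\;\ge\;\frac\alpha2\cdot\frac{dn}{4}\;\ge\;\frac{\alpha m}{16}.
  \]
  Adding edges until there are~$m$ completes the proof.
\end{proof}

\section{Conclusion and Outlook}
On the complete graph, the fooling set method proves asymptotically three times the dimension bound, and no more.  On general graphs with $m\ge2n$ edges, the most it can gain over~$m$ is a factor of order $\alpha(m,n)$.

Two questions remain.  The first is whether the error term for~$K_n$ can be reduced from $O(n\log^6n)$ to $O(n)$.  By Theorem~\ref{thm:sparse}, a bound of $3m+O(n)$ fails for general graphs, so a proof would have to use the density of~$K_n$.  The second is whether fooling sets have linear size in planar graphs' natural generalizations, the proper minor-closed classes.

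\begin{thebibliography}{99}
\bibitem{AS} N.~Alon and B.~Schieber.  Optimal preprocessing for answering on-line product queries.  Technical Report 71/87, Tel Aviv University, 1987.  arXiv:2406.06321.
\bibitem{AFHJW} M.~Aprile, S.~Fiorini, T.~Huynh, G.~Joret, and D.~R. Wood.  Smaller extended formulations for spanning tree polytopes in minor-closed classes and beyond.  \textit{Electron.\ J.\ Combin.} 28(4), 2021.
\bibitem{Brualdi} R.~A. Brualdi.  Comments on bases in dependence structures.  \textit{Bull.\ Austral.\ Math.\ Soc.} 1:161--167, 1969.
\bibitem{Edmonds} J.~Edmonds.  Matroids and the greedy algorithm.  \textit{Math.\ Program.} 1:127--136, 1971.
\bibitem{FKPT} S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis.  Combinatorial bounds on nonnegative rank and extended formulations.  \textit{Discrete Math.} 313(1):67--83, 2013.
\bibitem{HS} S.~Hart and M.~Sharir.  Nonlinearity of Davenport--Schinzel sequences and of generalized path compression schemes.  \textit{Combinatorica} 6(2):151--177, 1986.
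\bibitem{KT} K.~Khoshkhah and D.~O. Theis.  Fooling sets and the spanning tree polytope.  arXiv:1701.00350, 2017.
\bibitem{KTcover} K.~Khoshkhah and D.~O. Theis.  On the combinatorial lower bound for the extension complexity of the spanning tree polytope.  arXiv:1702.01424, 2017.
\bibitem{Martin} R.~K. Martin.  Using separation algorithms to generate mixed integer model reformulations.  \textit{Oper.\ Res.\ Lett.} 10(3):119--128, 1991.
\bibitem{PP} N.~Pelleriti and S.~Pokutta.  A near-cubic lower bound on the extension complexity of the spanning tree polytope.  arXiv:2612.14834, 2026.
\bibitem{Tarjan75} R.~E. Tarjan.  Efficiency of a good but not linear set union algorithm.  \textit{J.\ ACM} 22(2):215--225, 1975.
\bibitem{Tarjan79} R.~E. Tarjan.  Applications of path compression on balanced trees.  \textit{J.\ ACM} 26(4):690--715, 1979.
\bibitem{TarjanBook} R.~E. Tarjan.  \textit{Data Structures and Network Algorithms.}  SIAM, 1983.
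\bibitem{Wong} R.~T. Wong.  Integer programming formulations of the traveling salesman problem.  In \textit{Proc.\ IEEE International Conference on Circuits and Computers}, pages 149--152, 1980.
\end{thebibliography}

\end{document}
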